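\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{^{\scriptscriptstyle\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{An optimal bound on the total instability of normal covariance reconstruction under arbitrary convex truncation}
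\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much noise is amplified when a $v$-dimensional normal law is recovered from its mean and covariance matrix inside a known convex set. In standardized units the Jacobian $\cJ$ of the truncation map has $v(v+1)/2$ eigenvalues, all equal to one in the absence of truncation. For a small ball one of them is of order $1/v$. We prove that $\tr(\cJ+\cJ^{-1}-2\,\Id)\le Cv$ for every convex set, whatever its probability, and in fact for every log-concave distribution. Thus all the unstable directions together are no worse, up to an absolute constant, than the single unstable direction of the ball. This determines the worst-case order of every eigenvalue. It also shows that the Cram\'er--Rao bound for the precision matrix, in the Frobenius norm standardized by the truncated covariance, is always $[v(v+1)+\mathrm{O}(v)]/N$ for $N$ observations, with the same leading term as for untruncated data.
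\end{abstract}

\section{Introduction}

Tallis \cite{tallis} showed that conditioning a normal vector to one of its own probability ellipsoids merely rescales its covariance matrix $\Sigma$. For other domains the truncated covariance matrix $\fS$ depends non-linearly on $\Sigma$. Palombi, Toti and Filippini posed the problem of inverting this dependence for a general convex domain, see sect.~2.3 of ref.~\cite{ptf}. For a centered Euclidean ball they gave an iterative solution, whose convergence rests on inequalities proved in ref.~\cite{mo}. Palombi and Toti \cite{pt} then treated the ball by perturbation theory. Each order of their expansion requires the inverse of the Jacobian of the truncation map, whose determinant they bounded from below for $\Sigma$ proportional to the identity. In simulations they also found that the reconstruction can strongly inflate statistical noise. Our aim is to determine how large this instability can be, for all $\Sigma$ and all convex domains.

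Let $K\subseteq\RR^v$ be convex with non-empty interior. The law $\cN_v(m,\Sigma)$ conditioned to $K$ has density proportional to
\begin{equation}
\exp\bigl(h\T x-\tfrac12x\T\Theta x\bigr)\,\mathbb{I}_K(x)\,,\qquad \Theta=\Sigma^{-1}\,,\quad h=\Theta m\,.
\label{eq:model}
\end{equation}
This density is log-concave, and we use no other property of it until sect.~5. So let $X$ have any log-concave density $P$, with covariance matrix $\fS$. We denote by $\Sym$ the space of symmetric $v\times v$ matrices, of dimension $d=v(v+1)/2$, with scalar product $\langle H,G\rangle=\tr HG$. The Frobenius norm of a matrix is written $\|\cdot\|$. For $H\in\Sym$, the \emph{residual} $r_H$ is the polynomial obtained by subtracting from $x\T Hx$ its orthogonal projection onto the affine functions in $L^2(P)$. If $P$ is \emph{isotropic}, i.e.\ $\E X=0$ and $\fS=I$, we define an operator $\cJ$ on $\Sym$ by
\begin{equation}
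\langle H,\cJ G\rangle=\tfrac12\,\E\,[r_H(X)\,r_G(X)]\,.
\label{eq:J}
\end{equation}
In general $\cJ$ is the operator attached to the standardized vector $\fS^{-1/2}(X-\E X)$. It is positive definite, with eigenvalues $0<\omega_1\le\ldots\le\omega_d$. For an untruncated normal law $\cJ=\Id$.

The operator $\cJ$ is the Jacobian of the truncation map. Indeed, vary $\Theta$ in eq.~(\ref{eq:model}) and adjust $h$ so that the truncated mean stays fixed. In standardized coordinates the log-density varies by $-r_H/2$, with $H=\fS^{1/2}\,\rd\Theta\,\fS^{1/2}$. Therefore
\begin{equation}
\fS^{1/2}\,\rd\Theta\,\fS^{1/2}=-\cJ^{-1}\bigl(\fS^{-1/2}\,\rd\fS\,\fS^{-1/2}\bigr)\,,
\label{eq:jacobian}
\end{equation}
and the numbers $1/\omega_j$ are the factors by which the reconstruction amplifies relative errors in $\fS$.

In the case worked out in sect.~3.1 of ref.~\cite{pt}, namely $K=\{|x|^2\le\rho\}$, $m=0$ and $\Sigma=\lambda I$, the eigenvalues are
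\begin{equation}
w=\frac{F_{v+4}F_v}{F_{v+2}^2}\quad\text{on traceless matrices}\,,\qquad \frac{(v+2)w-v}{2}\quad\text{on multiples of }I\,,
\label{eq:ball}
\end{equation}
where $F_v$ is the $\chi^2_v$ distribution function evaluated at $\rho/\lambda$. As $\rho/\lambda\to0$ they tend to $(v+2)/(v+4)$ and $2/(v+4)$. A small ball thus has exactly one unstable direction, with amplification of order $v$. A domain without symmetries might conceivably have much larger amplification factors, or a number of large ones comparable to $d$. Our main result excludes both possibilities. Throughout the paper $c,C>0$ are absolute constants, which may change from line to line.

\begin{theorem}
\label{thm:main}
For every log-concave probability density on $\RR^v$, and in particular for every convexly truncated normal law,
\begin{equation}
\tr\bigl(\cJ+\cJ^{-1}-2\,\Id\bigr)=\sum_{j=1}^{d}\frac{(1-\omega_j)^2}{\omega_j}\ \le\ Cv\,.
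\label{eq:main}
\end{equation}
\end{theorem}

The sum has about $v^2/2$ non-negative terms, and by eq.~(\ref{eq:ball}) a single one can already be of order $v$. We shall deduce that
\begin{itemize}
\item[{\it i})] $\omega_j\ge c\min\{j/v,1\}$, which is the optimal order for every $j$;
\item[{\it ii})] $\tr\cJ^{-1}=d+\mathrm{O}(v)$ and $\log\det\cJ=\mathrm{O}(v)$;
\item[{\it iii})] the limiting standardized error of the reconstructed precision matrix has, to leading order in $v$, the same mean square and the same semicircular spectrum as for untruncated data.
\end{itemize}

Three lines of earlier work are close to this result. In truncated statistics, Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{dgtz} bound the Fisher information from below by means of the Carbery--Wright inequality \cite{cw}. Their bound applies to non-convex sets too, but it degrades polynomially with the probability of $K$, which can be arbitrarily small. Algorithms with optimal sample complexity for half-spaces are given in ref.~\cite{lssw}.

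Secondly, Glazer and Mikulincer \cite{gm1,gm2} prove lower bounds on the variance of polynomials for product measures, for $\ell_p$ balls and, in degrees two and three, for log-concave measures invariant under signed permutations. In the last class they show that $|x|^2$ is the only possible unstable direction among quadratic forms. Their arguments depend on independence or symmetry, whereas Theorem~\ref{thm:main} assumes neither.

Finally, \emph{upper} bounds for general log-concave laws have recently become available. Chen and Klartag \cite{ck} proved the sharp thin-shell inequality, and Letwin \cite{letwin} proved $\var(X\T HX)\le8\|H\|^2$ in isotropic position. Cumulants of higher order are bounded in the proof of the Kannan--Lov\'asz--Simonovits conjecture by Bizeul, Klartag and Lehec \cite{bkl}. Estimates of this type limit the number of eigenvalues of $\cJ$ far from one. They do not say how close to zero these eigenvalues can be, which is the question for an inverse problem. We borrow the moment map technique of refs.~\cite{klartag,ck,letwin} and Eldan's stochastic localization \cite{eldan}. The main new steps are a reverse form of Letwin's Hessian estimate (Proposition~\ref{prop:twosided}) and an inequality which treats a whole orthonormal system of quadratic polynomials at once (Proposition~\ref{prop:core}).

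The paper is arranged in the following way. Sect.~2 collects identities and estimates for the moment map. In sect.~3 we bound the small eigenvalues and prove Theorem~\ref{thm:main}. Sect.~4 describes the possible spectra of $\cJ$, and sect.~5 gives the consequences for estimators. Sect.~6 contains our conclusions. The integrations by parts are justified in App.~A.

\section{Building blocks from the moment map}

We call $P$ \emph{regular} if it has density $\re^{-V}$ on a bounded open convex set, where $V$ is convex and smooth, and is bounded together with its derivatives of all orders. In this section $P$ is regular and centered, with covariance matrix $A$.

We use the following facts from refs.~\cite{cek,klartag}; see sect.~1, Theorem~1.1 and Lemma~4.3 of ref.~\cite{klartag}. There is a smooth convex function $\psi$ on $\RR^v$ such that $\nu=\re^{-\psi(y)}\rd y$ is a probability measure and $x=\nabla\psi(y)$ has law $P$ under $\nu$. The Hessian $\Psi=\nabla^2\psi$ is positive definite and bounded, and
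\begin{equation}
\log\det\Psi=-\psi+V(x)\,.
\label{eq:MA}
\end{equation}
Moreover, with $\partial_i=\partial/\partial y_i$ and $V_i=\partial V/\partial x_i$, the expressions
\begin{equation}
Lf=\sum_{i,j}(\Psi^{-1})_{ij}\,\partial_i\partial_jf-\sum_iV_i(x)\,\partial_if\,,\qquad
\gamma(f,g)=\sum_{i,j}(\Psi^{-1})_{ij}\,\partial_if\,\partial_jg
\end{equation}
satisfy $\E[fLg]=-\E\gamma(f,g)$ when $f,g$ are smooth and one of them has compact support. Here and up to the end of sect.~3.2, $\E$ denotes integration with respect to $\nu$.

We regard functions of $x$ as functions of $y$, and from now on reserve $\nabla$ for derivatives in $x$. Thus $\partial p=\Psi\nabla p$. Differentiating eq.~(\ref{eq:MA}) once gives $Lx_i=-x_i$, so that for a polynomial $p(x)$
\begin{equation}
Lp=\tr(\Psi\nabla^2p)-x\T\nabla p\,,\qquad \gamma(p,p)=\nabla p\T\,\Psi\,\nabla p\,.
\label{eq:Lp}
\end{equation}
Differentiating it twice gives (see also Lemma~2.4 of ref.~\cite{letwin})
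\begin{equation}
\Gamma\equiv L\Psi+\Psi=Q+\Psi\,\nabla^2V\,\Psi\,,\qquad Q_{ij}=\tr\bigl(\Psi^{-1}\partial_i\Psi\,\Psi^{-1}\partial_j\Psi\bigr)\,.
\label{eq:Gamma}
\end{equation}
Since $V$ is convex and $Q$ is a Gram matrix, $\Gamma\succeq Q\succeq0$. We also use the Brascamp--Lieb inequality \cite{bl}, which for smooth bounded $f$ reads
\begin{equation}
\var f\le\E\gamma(f,f)\,.
\label{eq:BL}
\end{equation}

Let $\cF$ be the space of smooth bounded functions $f$ with $Lf\in L^1(\nu)$. The following rules are essentially known \cite{klartag,fathi,letwin}; we prove them in App.~A.

\begin{prop}
\label{prop:rules}
The space $\cF$ is an algebra containing the polynomials in $x$ and the entries of $\Psi$. For $f,g\in\cF$ the functions $\gamma(f,g)$ and $\partial_if$ are integrable, and
\begin{equation}
\E[fLg]=-\E\gamma(f,g)\,,\qquad \E\,\partial_if=\E[x_if]\,.
\label{eq:ibp}
\end{equation}
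In particular $\E\Gamma=\E\Psi=A$. If $\nabla^2V\succeq I$, then $\Psi\preceq I$.
\end{prop}

Although $\Gamma$ contains third derivatives of $\psi$, its polynomial moments do not. This will allow us to exploit its positivity.

\begin{prop}
\label{prop:key}
For every polynomial $p(x)$,
\begin{equation}
\E[p\,\Gamma]=\E\bigl[\Psi\,\nabla^2p\,\Psi+p\,(2\Psi-xx\T)\bigr]\,.
\label{eq:key}
\end{equation}
For $H\in\Sym$ and $f\in\cF$, the function $u_H=x\T Hx-\tr H\Psi$ satisfies
\begin{equation}
\E[fu_H]=\E[x\T H\,\partial f]\,,\qquad \E u_H^2=\E[x\T H\Psi Hx]+\E\tr(H\Psi H\Psi)\,.
\label{eq:u}
\end{equation}
\end{prop}

\begin{proof}
The third derivatives of $\psi$ are symmetric. Hence the chain rule gives
\[
\gamma(p,\Psi_{ij})=\sum_b(\nabla p)_b\,\partial_b\Psi_{ij}=\partial_i\partial_jp-(\Psi\,\nabla^2p\,\Psi)_{ij}\,.
\]
By eq.~(\ref{eq:ibp}) we have $\E\,\partial_i\partial_jp=\E[p\,(x_ix_j-\Psi_{ij})]$ and $\E[p\,\Gamma_{ij}]=\E[p\,\Psi_{ij}]-\E\gamma(p,\Psi_{ij})$. This proves eq.~(\ref{eq:key}).

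The first formula in eq.~(\ref{eq:u}) follows by applying the second rule of eq.~(\ref{eq:ibp}) to $f\,(Hx)_i$ and summing over $i$. The same rule, applied to $(Hx)_i\Psi_{ib}$, gives
\[
\E[x\T H\,\partial\tr H\Psi]=\sum_{a,b,i}H_{ab}\,\E[(Hx)_i\,\partial_a\Psi_{ib}]=\E[x\T H\Psi Hx]-\E\tr(H\Psi H\Psi)\,.
\]
Since $\partial(x\T Hx)=2\Psi Hx$, the choice $f=u_H$ yields the second formula.
\end{proof}

We now introduce three symmetric bilinear forms on $\Sym$,
\begin{align}
a(H,G)&=\tr(HAGA)\,,\qquad n(H,G)=\E\tr(H\Psi G\Psi)\,,\nonumber\\
e(H,G)&=\E\sum_{i,j}(\Psi^{-1})_{ij}\tr(H\,\partial_i\Psi\,G\,\partial_j\Psi)\,,
\end{align}
and write $a(H)=a(H,H)$, etc. The upper bound in the next proposition, with its proof, is Theorem~2.5 of ref.~\cite{letwin}. We need above all the lower bound. It does not follow from Jensen's inequality, because $\tr(H\Psi H\Psi)$ is not convex in $\Psi$ when $H$ is indefinite.

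\begin{prop}
\label{prop:twosided}
For all $H\in\Sym$ we have $\frac13\,a(H)\le n(H)\le2\,a(H)$.
\end{prop}

\begin{proof}
From $\E L\tr(H\Psi H\Psi)=0$ and eq.~(\ref{eq:Gamma}) we obtain
\begin{equation}
n(H)=e(H)+\E\tr(H\Psi H\Gamma)\ge e(H)+\E\tr(H\Psi HQ)\,.
\label{eq:bochner}
\end{equation}
At a fixed $y$, choose a basis $w_1,\ldots,w_v$ such that $\Psi^{-1}=\sum_iw_iw_i\T$ and $H=\sum_ih_iw_iw_i\T$. Let $t_{ijk}$ be the third derivative of $\psi$ along $w_i,w_j,w_k$. The two integrands on the right of eq.~(\ref{eq:bochner}) are $\sum h_ih_jt_{ijk}^2$ and $\sum h_i^2t_{ijk}^2$. The tensor $t$ is totally symmetric, and
\[
-\tfrac12(h_i^2+h_j^2+h_k^2)\le h_ih_j+h_jh_k+h_kh_i\le h_i^2+h_j^2+h_k^2\,.
\]
So $\E\tr(H\Psi HQ)\ge\max\{e(H),-2e(H)\}$, whence
\begin{equation}
-n(H)\le e(H)\le\tfrac12\,n(H)\qquad\text{for all }H\in\Sym\,.
\label{eq:en}
\end{equation}
If $H,G\succeq0$, then $n(H,G)-a(H,G)$ is the sum of the variances of the entries of $H^{1/2}\Psi G^{1/2}$. By eq.~(\ref{eq:BL}),
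\begin{equation}
0\le a(H,G)\le n(H,G)\le a(H,G)+e(H,G)\qquad\text{for }H,G\succeq0\,.
\label{eq:psd}
\end{equation}

Now let $H$ be arbitrary. Splitting $A^{1/2}HA^{1/2}$ into its positive and negative parts, we write $H=H_+-H_-$ with $H_\pm\succeq0$ and $a(H_+,H_-)=0$. The matrix $B=H_++H_-$ has $a(B)=a(H)$. Eqs.~(\ref{eq:en}) and (\ref{eq:psd}) give $2e(B)\le n(B)\le a(B)+e(B)$. Therefore $e(B)\le a(H)$, and $n(H)=n(B)-4n(H_+,H_-)\le2a(H)$. For the lower bound we use the left half of eq.~(\ref{eq:en}):
\[
n(H_+,H_-)\le e(H_+,H_-)=\tfrac14\,[e(B)-e(H)]\le\tfrac14\,[a(H)+n(H)]\,.
\]
Consequently
\[
n(H)=n(H_+)+n(H_-)-2n(H_+,H_-)\ge a(H)-\tfrac12\,[a(H)+n(H)]\,,
\]
which is the claim.
\end{proof}

The bulk of the spectrum of $\cJ$ can be located at this point. The first estimate below is Letwin's inequality with a worse constant. The others amount to bounds on third and fourth cumulants, of the kind found in refs.~\cite{ck,letwin,bkl}. We derive them here since little extra work is needed.

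\begin{prop}
\label{prop:bulk}
Let $P$ be regular and isotropic, and put $\kappa_i=\E[x_i\,xx\T]$. Then
\begin{align}
&\var(x\T Hx)\le16\,\|H\|^2\,,&&\textstyle\sum_i\kappa_i^2\preceq16\,I\,,\label{eq:upper}\\
&\textstyle\sum_j(\omega_j-1)^2\le19^2\,v\,,&&|\tr\cJ-d|\le9v\,.\label{eq:bulk}
\end{align}
\end{prop}

\begin{proof}
Put $f=x\T Hx-\tr H$, $\Delta=\Psi-I$, $g=\tr H\Delta$ and $b=\E[x\T H\Psi Hx]$. Then $u_H=f-g$, and eq.~(\ref{eq:u}) reads $\E[f(f-g)]=2b$ and $\E(f-g)^2=b+n(H)$. It follows that
\begin{equation}
\E f^2-\E g^2=3b-n(H)\,,\qquad \E f^2=2n(H)+3\,\E[fg]-2\,\E g^2\,.
\label{eq:fg}
\end{equation}
Take the $(i,j)$ entry of eq.~(\ref{eq:key}) with $p=(Hx)_i(Hx)_j$, and sum over $i,j$. This gives
\[
0\le\E[x\T H\Gamma Hx]=\E g^2+n(H)+2b-\E f^2=2n(H)-b\,.
\]
By eq.~(\ref{eq:BL}) and Proposition~\ref{prop:twosided}, $\E f^2\le4b\le8n(H)\le16\|H\|^2$. By eq.~(\ref{eq:fg}) we also have $\E g^2\le b+n(H)\le6\|H\|^2$.

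For a unit vector $z$, choose $H=\E[(z\T x)\,xx\T]$. Then $\|H\|^2=\E[(z\T x)f]\le4\|H\|$. Since $\|H\|^2=z\T(\sum_i\kappa_i^2)z$, eq.~(\ref{eq:upper}) is proved.

Consider next the operators $\sF:H\mapsto f$ and $\sT:H\mapsto g$ from $\Sym$ to $L^2(\nu)$. Their operator and Hilbert--Schmidt norms satisfy
\[
\|\sF\|_\op\le4\,,\qquad\|\sT\|_\op\le\sqrt6\,,\qquad\|\sT\|_\HS^2=\E\|\Delta\|^2=n(I)-v\le v\,.
\]
We have $n(H)=\|H\|^2+\langle H,\sD H\rangle$, where $\sD H=\E[\Delta H\Delta]$, and
\[
\|\sD\|_\HS^2\le\sum_{i,j,k,l}\bigl(\E[\Delta_{ij}\Delta_{kl}]\bigr)^2=\|\sT^*\sT\|_\HS^2\le6v\,.
\]
Let $\sP$ be the projection, of rank $v$, onto the linear functions of $x$. Then $2\cJ=\sF^*\sF-\sF^*\sP\sF$, and eq.~(\ref{eq:fg}) yields
\[
2(\cJ-\Id)=2\sD+\tfrac32(\sF^*\sT+\sT^*\sF)-2\,\sT^*\sT-\sF^*\sP\sF\,.
\]
The Hilbert--Schmidt norm of the right side is at most $(2\sqrt6+12+2\sqrt6+16)\sqrt v\le38\sqrt v$. Finally, $\tr\sF^*\sF=\E\|xx\T-I\|^2=v^2-v+\var|x|^2$. Both $\var|x|^2$ and $\tr\sF^*\sP\sF$ lie in $[0,16v]$, so $|2\tr\cJ-v(v+1)|\le18v$.
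\end{proof}

\section{Small eigenvalues of the Jacobian}

Eq.~(\ref{eq:bulk}) leaves room for $\mathrm{O}(v)$ eigenvalues arbitrarily close to zero. The idea for controlling them is as follows. Eq.~(\ref{eq:key}) and Proposition~\ref{prop:twosided} show that a residual with unit variance and a large Hessian must be strongly correlated with $\Gamma$. In isotropic position $\Gamma$ is a positive matrix of mean trace $v$, so one expects a Bessel inequality to bound the total squared correlation of an orthonormal system by $\mathrm{O}(v)$. We carry this out first when $\Psi\preceq I$, and then remove this restriction.

\subsection{Factorization of a family of symmetric matrices}

The following statement belongs to the circle of the non-commutative Khintchine and Grothendieck inequalities, cf.\ ref.~\cite{lpp}. It has a short direct proof.

\begin{prop}
\label{prop:factor}
Given $H_1,\ldots,H_k\in\Sym$, there are $U,\Xi_1,\ldots,\Xi_k\in\Sym$ such that
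\begin{equation}
H_l=U\Xi_l+\Xi_lU\,,\qquad\sum_l\Xi_l^2\preceq I\,,\qquad\|U\|^2\le\frac12\sum_l\|H_l\|^2\,.
\end{equation}
\end{prop}

\begin{proof}
Maximize $\sum_l\langle H_l,\Xi_l\rangle$ over the compact set $\sum_l\Xi_l^2\preceq I$. The constraint is convex for the semidefinite order and holds strictly at the origin. Hence there is a Lagrange multiplier $U\succeq0$. Stationarity gives $H_l=U\Xi_l+\Xi_lU$, and complementary slackness gives $U\sum_l\Xi_l^2=U$. Since $\tr(U\Xi_lU\Xi_l)\ge0$,
\[
\sum_l\|H_l\|^2=2\sum_l\tr(U^2\Xi_l^2)+2\sum_l\tr(U\Xi_lU\Xi_l)\ge2\tr U^2\,.\qedhere
\]
\end{proof}

\subsection{Uniformly log-concave distributions}

\begin{prop}
\label{prop:core}
Let $P$ be regular, with covariance matrix $A$, and suppose that $\nabla^2V\succeq B$ for a constant matrix $B\succ0$. Let $H_1,\ldots,H_k\in\Sym$ be such that the Gram matrix of their residuals in $L^2(P)$ is $\preceq I_k$. Put $s=v+k$ and $W=\sum_l\|B^{-1/2}H_lB^{-1/2}\|^2$. Then
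\begin{equation}
\sum_{l=1}^k\tr(H_lAH_lA)\le6\,W^{3/4}s^{1/4}+8\,W^{1/2}s^{1/2}\,.
\label{eq:core}
\end{equation}
\end{prop}

\begin{proof}
Centering $P$ and then replacing $x$ by $B^{1/2}x$ turns $H_l$ into $B^{-1/2}H_lB^{-1/2}$. It preserves the residuals as random variables, and the left side of eq.~(\ref{eq:core}). So we may assume that $P$ is centered and $B=I$. By Proposition~\ref{prop:rules}, $\Psi\preceq I$ and $A\preceq I$. We write $r_l=r_{H_l}$, $u_l=u_{H_l}$ and $g_l=\Psi\nabla r_l$.

\medskip\noindent{\it i}) \emph{Gradients.} Eq.~(\ref{eq:u}) gives $\E u_l^2\le2\|H_l\|^2$, so that $\sum_l\E[r_lu_l]\le\sqrt{2kW}$. By eq.~(\ref{eq:Lp}), $Lr_l+2u_l$ is a linear function of $x$, hence orthogonal to $r_l$. Using $\Psi^2\preceq\Psi$, we get
\begin{equation}
\sum_l\E|g_l|^2\le\sum_l\E\gamma(r_l,r_l)=2\sum_l\E[r_lu_l]\le2\sqrt{2kW}\,.
\label{eq:grad}
\end{equation}

\noindent{\it ii}) \emph{Correlation with $\Gamma$.} Take $p=r_l$ in eq.~(\ref{eq:key}) and pair the result with $H_l$. Since $\E[r_l\,x\T H_lx]=\E r_l^2$, this gives
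\[
\E[r_l\tr H_l\Gamma]=2n(H_l)-2\,\E[r_lu_l]+\E r_l^2\,.
\]
Factor the $H_l$ as in Proposition~\ref{prop:factor}, and introduce the symmetric matrix $Y=\sum_lr_l\,\Xi_l$. Then $\sum_lr_l\tr H_l\Gamma=2\tr(U\Gamma Y)$. Because $\Gamma\succeq0$, the Cauchy--Schwarz inequality applies to this expression, and $\E\tr(U\Gamma U)=\tr(UAU)\le W/2$. Together with Proposition~\ref{prop:twosided} we obtain
\begin{equation}
\frac23\sum_la(H_l)\le2\sum_ln(H_l)\le\sqrt{2W}\,\bigl(\E\tr Y^2\Gamma\bigr)^{1/2}+2\sqrt{2kW}\,.
\label{eq:cs}
\end{equation}

\noindent{\it iii}) \emph{The second moment of $Y$.} We apply eq.~(\ref{eq:key}) to $p=r_lr_m$, for which
\[
\Psi\,\nabla^2p\,\Psi=g_lg_m\T+g_mg_l\T+2r_l\,\Psi H_m\Psi+2r_m\,\Psi H_l\Psi\,.
\]
Multiplying by $\Xi_l\Xi_m$, taking the trace and summing over $l,m$, we find
\begin{align}
\E\tr Y^2\Gamma=\E\Bigl[\,&\Bigl|\sum_l\Xi_lg_l\Bigr|^2+\sum_{l,m}(\Xi_lg_m)\T(\Xi_mg_l)\nonumber\\
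&+4\sum_l\tr(\Xi_lY\,\Psi H_l\Psi)+2\tr Y^2\Psi-|Yx|^2\Bigr]\,.
\label{eq:Y}
\end{align}
The block matrix $(\Xi_1\,\cdots\,\Xi_k)$ is a contraction, so the first term is at most $\sum_l|g_l|^2$. The second is at most $\sum_{l,m}|\Xi_lg_m|^2\le\sum_m|g_m|^2$. The third is at most $4\|Y\|\sqrt W$, because $\sum_l\|\Xi_lY\|^2\le\|Y\|^2$ and $\|\Psi H_l\Psi\|\le\|H_l\|$. The fourth is at most $2\|Y\|^2$, and the last is non-positive. Moreover, the assumption on the Gram matrix gives
\[
\E\|Y\|^2=\sum_{l,m}\E[r_lr_m]\,\langle\Xi_l,\Xi_m\rangle\le\sum_l\|\Xi_l\|^2\le v\,,
\]
regardless of $k$. By eq.~(\ref{eq:grad}) we conclude that
\[
\E\tr Y^2\Gamma\le4\sqrt{2kW}+4\sqrt{vW}+2v\le7\sqrt{sW}+2s\,.
\]
Inserting this into eq.~(\ref{eq:cs}) yields
\[
\frac23\sum_la(H_l)\le\sqrt{14}\;W^{3/4}s^{1/4}+(2+2\sqrt2)\,W^{1/2}s^{1/2}\,,
\]
which implies eq.~(\ref{eq:core}).
\end{proof}

\subsection{General log-concave distributions}

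Stochastic localization represents $P$ as an average of uniformly log-concave laws. We use the original process of ref.~\cite{eldan}. As in that paper and in ref.~\cite{bkl}, it is controlled through third moments.

\begin{prop}
\label{prop:loc}
Let $P$ be regular and isotropic. There are a random regular law $P_*$, with potential $V_*$ and covariance matrix $A_*$, and a random matrix $B_*\succ0$, such that $\E P_*=P$ and $\nabla^2V_*\succeq B_*$. For every fixed $H\in\Sym$,
\begin{equation}
\E\|A_*^{-1/2}HA_*^{-1/2}\|^2\le\re\,\|H\|^2\,,\qquad\E\|B_*^{-1/2}HB_*^{-1/2}\|^2\le50^2\re\,\|H\|^2\,.
\label{eq:loc}
\end{equation}
\end{prop}

\begin{proof}
Let $P_t$ be proportional to $\exp(c_t\T x-\frac12x\T B_tx)\,P$, with mean $m_t$ and covariance matrix $A_t$, where
\[
\rd c_t=A_t^{-1/2}\rd\beta_t+A_t^{-1}m_t\,\rd t\,,\qquad\rd B_t=A_t^{-1}\rd t\,,\qquad c_0=0\,,\quad B_0=0\,,
\]
and $\beta$ is a standard Brownian motion in $\RR^v$. The coefficients are smooth functions of $(c,B)$, so a solution exists up to an explosion time. Put $z=A_t^{-1/2}(x-m_t)$. It\^o's formula gives $\rd\int f\,\rd P_t=(\int fz\,\rd P_t)\T\rd\beta_t$ for bounded $f$. With $\kappa_i=\int z_i\,zz\T\rd P_t$, it follows that
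\begin{align*}
\rd A_t&=A_t^{1/2}\Bigl(\sum_i\kappa_i\,\rd\beta_{t,i}-I\,\rd t\Bigr)A_t^{1/2}\,,\\
\rd A_t^{-1}&=A_t^{-1/2}\Bigl(-\sum_i\kappa_i\,\rd\beta_{t,i}+\Bigl(I+\sum_i\kappa_i^2\Bigr)\rd t\Bigr)A_t^{-1/2}\,.
\end{align*}
By eq.~(\ref{eq:upper}), $\sum_i\kappa_i^2\preceq16I$. In particular $\sum_i\tr(G\kappa_iG\kappa_i)\le\sum_i\|G\kappa_i\|^2\le16\|G\|^2$ for $G\in\Sym$. Hence the drift of $\tr(HA_tHA_t)$ is at most $-2+16$ times its value, and that of $\tr(HA_t^{-1}HA_t^{-1})$ is at most $2\cdot17+16=50$ times its value. Multiplied by $\re^{-50t}$, both processes are non-negative local supermartingales.

The choice $H=I$ shows that $A_t^{-1}$ is almost surely bounded on bounded time intervals, so no explosion occurs. The processes $\int f\,\rd P_t$ are bounded martingales, whence $\E P_t=P$. Moreover,
\begin{equation}
\E\tr(HA_t^{\pm1}HA_t^{\pm1})\le\re^{50t}\,\|H\|^2\,.
\label{eq:growth}
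\end{equation}

We stop at $t=1/50$. This gives the first bound in eq.~(\ref{eq:loc}). For the second, let $H_\pm$ be the positive and negative parts of $H$ and $|H|=H_++H_-$. For $M\succeq0$ we have $\tr(H_+MH_-M)\ge0$, and thus
\[
\tr(HMHM)\le\tr(|H|M|H|M)=\bigl\||H|^{1/2}M|H|^{1/2}\bigr\|^2\,.
\]
The right side is convex and increasing in $M\succeq0$. By the matrix convexity of the inverse, $B_t^{-1}\preceq t^{-2}\int_0^tA_\sigma\,\rd\sigma$. Jensen's inequality and eq.~(\ref{eq:growth}), applied to $|H|$, now give $\E\tr(HB_t^{-1}HB_t^{-1})\le t^{-2}\re\,\|H\|^2$.
\end{proof}

\begin{prop}
\label{prop:sum}
If $P$ is regular and isotropic, then $\sum_{l=1}^k\omega_l^{-1}\le C(v+k)$ for $1\le k\le d$.
\end{prop}

\begin{proof}
Let $H_1,\ldots,H_k$ be orthogonal eigenvectors of $\cJ$ for $\omega_1,\ldots,\omega_k$, normalized by $\|H_l\|^2=1/(4\omega_l)$. Put $W=\sum_l\|H_l\|^2$, a finite number. The Gram matrix of the residuals under $P$ is $I_k/2$.

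Let $G_*$ be the Gram matrix in $L^2(P_*)$ of the residuals of the same matrices, now taken with respect to $P_*$. A residual has the least second moment among all polynomials with the same quadratic part. So for $\xi\in\RR^k$ we have $\xi\T G_*\xi\le\int(\sum_l\xi_lr_l)^2\,\rd P_*$, where the $r_l$ are the residuals under $P$. Averaging gives $\E G_*\preceq I_k/2$.

Let $\Pi$ be the spectral projection of $G_*$ for the interval $[0,1]$, and put $H_l'=\sum_m\Pi_{lm}H_m$. The residuals of the $H_l'$ under $P_*$ have Gram matrix $\Pi G_*\Pi\preceq I_k$, so Proposition~\ref{prop:core} applies to them. Since $\Pi$ is a contraction, eq.~(\ref{eq:loc}) shows that
\[
W'\equiv\sum_l\|B_*^{-1/2}H_l'B_*^{-1/2}\|^2\le\sum_l\|B_*^{-1/2}H_lB_*^{-1/2}\|^2\,,\qquad\E W'\le CW\,.
\]
On the other hand $I_k-\Pi\preceq G_*$, so that $\E\Pi_{ll}\ge1/2$. By the orthogonality of the $H_l$, the Cauchy--Schwarz inequality and eq.~(\ref{eq:loc}),
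\begin{align*}
\frac W2\le\E\sum_l\langle H_l',H_l\rangle&=\E\sum_l\bigl\langle A_*^{1/2}H_l'A_*^{1/2},\,A_*^{-1/2}H_lA_*^{-1/2}\bigr\rangle\\
&\le\Bigl(\E\sum_l\tr(H_l'A_*H_l'A_*)\Bigr)^{1/2}(\re W)^{1/2}\,.
\end{align*}
We now average eq.~(\ref{eq:core}), whose right side is concave in $W'$, and obtain
\[
\frac W{4\re}\le6\,(CW)^{3/4}(v+k)^{1/4}+8\,(CW)^{1/2}(v+k)^{1/2}\,.
\]
This forces $W\le C(v+k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $P$ is regular and isotropic. By eq.~(\ref{eq:bulk}), the eigenvalues $\omega_j\ge1/2$ contribute at most $2\cdot19^2v$ to eq.~(\ref{eq:main}), and the number $k$ of the other eigenvalues is at most $4\cdot19^2v$. Each of these contributes at most $1/\omega_j$. By Proposition~\ref{prop:sum} their total contribution is at most $Cv$.

Given an arbitrary isotropic log-concave law, convolve it with $\cN_v(0,\varepsilon I)$, condition it to a large open ball and standardize it. This produces regular isotropic laws whose moments of order at most four converge to those of the given law. The operator $\cJ$ is a continuous function of these moments and is positive definite in the limit. Therefore eq.~(\ref{eq:main}) passes to the limit, and so do eqs.~(\ref{eq:upper}) and (\ref{eq:bulk}).
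\end{proof}

\section{Properties of the spectrum}

\begin{corol}
\label{cor:spec}
For every log-concave probability density on $\RR^v$:
\begin{itemize}
\item[{\it i})] $\sum_{j\le k}\omega_j^{-1}\le Cv+2k$ and $\omega_k\ge c\min\{k/v,1\}$ for $1\le k\le d$;
\item[{\it ii})] for $0<\varepsilon<1$, at most $Cv/\varepsilon^2$ eigenvalues lie outside $[1-\varepsilon,1+\varepsilon]$;
\item[{\it iii})] $|\tr\cJ^{-1}-d|\le Cv$ and $|\log\det\cJ|\le Cv$.
\end{itemize}
\end{corol}

\begin{proof}
For {\it i}), use $\omega^{-1}\le2+(1-\omega)^2/\omega$, and then $k/\omega_k\le\sum_{j\le k}\omega_j^{-1}$. For {\it ii}), note that each such eigenvalue contributes at least $\varepsilon^2/2$ to eq.~(\ref{eq:main}). The first part of {\it iii}) follows from eq.~(\ref{eq:main}) and $|\tr\cJ-d|\le9v$. The second follows by summing $1-\omega^{-1}\le\log\omega\le\omega-1$ over the spectrum.
\end{proof}

Thus the large amplification factors must share a total amount of order $v$. The next proposition shows that they can share it in any proportion, already among truncated normal laws.

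\begin{prop}
\label{prop:sharp}
Let $v=v_1+\ldots+v_k$ with integers $v_i\ge1$. Let $K$ be the product of the unit balls of $\RR^{v_1},\ldots,\RR^{v_k}$, and take $m=0$, $\Sigma=\lambda I$. As $\lambda\to\infty$, $k$ of the amplification factors tend to $(v_i+4)/2$, $i=1,\ldots,k$. Their sum tends to $v/2+2k$.
\end{prop}

\begin{proof}
The operator $\cJ$ commutes with the action of the product of the orthogonal groups of the blocks. Hence it preserves the span of the $k$ block projections, which is the space of invariant matrices. The blocks are independent, so $\cJ$ is diagonal on this span. In the limit the $i$-th standardized block $X_{(i)}$ is uniform on the ball of squared radius $v_i+2$. The corresponding eigenvalue is
\[
\frac{\var|X_{(i)}|^2}{2v_i}=\frac{(v_i+2)^2}{2v_i}\left[\frac{v_i}{v_i+4}-\frac{v_i^2}{(v_i+2)^2}\right]=\frac2{v_i+4}\,.\qedhere
\]
\end{proof}

Blocks of nearly equal size give $\omega_k\le2k/v$ in the limit, for each $k\le v$. The choice $K=\RR^v$ gives $\omega_k=1$ for all $k$. Together with Corollary~\ref{cor:spec}, this shows that
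\begin{equation}
c\,\min\{k/v,1\}\ \le\ \inf_{K,\,m,\,\Sigma}\ \omega_k\ \le\ 2\min\{k/v,1\}\,,\qquad k=1,\ldots,d\,,
\end{equation}
with $K$ ranging over convex sets. Convexity cannot be dropped: on a thin spherical shell $|x|^2$ is almost constant, and $\omega_1$ is arbitrarily small at fixed $v$.

\section{Truncated samples vs.\ untruncated ones}

Suppose that $K$ is known and that we observe $N$ independent draws from eq.~(\ref{eq:model}). This is an exponential family with parameter $\theta=(h,\Theta)$ and sufficient statistic $T(x)=(x,-\frac12xx\T)$. We write $M(\theta)$ and $\cI(\theta)$ for the mean and covariance of $T$, and $\bar T$ for its sample mean.

In standardized coordinates, eq.~(\ref{eq:J}) says that the Schur complement of the $h$-block of $\cI(\theta)$ is $\cJ/2$. The Cram\'er--Rao covariance of the standardized precision matrix is therefore $2\cJ^{-1}/N$. By Corollary~\ref{cor:spec} its trace is
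\begin{equation}
\frac2N\tr\cJ^{-1}=\frac{v(v+1)+\mathrm{O}(v)}N\,,
\label{eq:CR}
\end{equation}
uniformly in $K$, $m$ and $\Sigma$. For untruncated data the numerator is exactly $v(v+1)$. If $K=-K$ and $m=0$ is known, as in ref.~\cite{pt}, the odd moments vanish and the same formula holds.

Exact reconstruction means solving $M(\hat\theta)=\bar T$. As stressed in refs.~\cite{ptf,pt}, noise may leave this equation without a positive definite solution. We therefore let $\tilde\theta$ maximize the likelihood under the constraint $\Theta\succeq0$, and add one Newton step,
\begin{equation}
\hat\theta=(\hat h,\hat\Theta)=\tilde\theta+\cI(\tilde\theta)^{-1}\bigl(\bar T-M(\tilde\theta)\bigr)\,,\qquad Z_N=\sqrt N\,\fS^{1/2}(\hat\Theta-\Theta)\,\fS^{1/2}\,.
\end{equation}
Whenever the exact reconstruction exists, it coincides with $\hat\theta$. A standard self-concordance argument shows that eq.~(\ref{eq:CR}) is relevant at a sample size which does not depend on the probability of $K$.

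\begin{prop}
\label{prop:finite}
There is a normalized sum $\bar Z_N$ of $N$ i.i.d.\ centered random matrices, with covariance operator $2\cJ^{-1}$, such that the following holds. If $0<\delta<1$ and $N\ge Cv^2/\delta$, then with probability at least $1-\delta$ the estimator is well defined and
\begin{equation}
\|Z_N-\bar Z_N\|\le\frac{Cv}\delta\sqrt{\frac{v^3}N}\,.
\end{equation}
\end{prop}

\begin{proof}
Choose linear coordinates for the parameter in which $\cI(\theta)=\Id$ at the true value. Put $\xi=\bar T-M(\theta)$, so that $\E|\xi|^2=(d+v)/N\le2v^2/N$. Let $\bar Z_N$ be $\sqrt N$ times the standardized $\Theta$-component of $\xi$, viewed as a parameter increment. Its covariance is the inverse $2\cJ^{-1}$ of the Schur complement.

Call an increment $\eta$ admissible if $\theta+\eta$ satisfies $\Theta\succeq0$ and defines an integrable density. All laws along the segment $\theta+\sigma\eta$, $0\le\sigma\le1$, are then log-concave. Under any log-concave law, a quadratic polynomial $p$ satisfies $\|p\|_{L^3}\le C\|p\|_{L^2}$ \cite{cw}. The derivative of $\cI_\sigma=\cI(\theta+\sigma\eta)$ is a third central moment. Hence, for every vector $\zeta$,
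\[
\Bigl|\frac{\rd}{\rd\sigma}\,\zeta\T\cI_\sigma\zeta\Bigr|\le C\,(\zeta\T\cI_\sigma\zeta)\,(\eta\T\cI_\sigma\eta)^{1/2}\,.
\]
Integrating first with $\zeta=\eta$ and then with arbitrary $\zeta$, we get $\|\cI(\theta+\eta)-\Id\|_\op\le C|\eta|\le1/2$ for admissible $\eta$ with $|\eta|\le c$.

For such $\eta$ the mean log-likelihood increases by at most $\xi\T\eta-|\eta|^2/4$. It is concave and upper semicontinuous, with value $-\infty$ where the density is not integrable. So if $4|\xi|<c$, the maximizer exists and $|\tilde\theta-\theta|\le4|\xi|$. In that case
\[
\bar T-M(\tilde\theta)=\xi-(\tilde\theta-\theta)+\mathrm{O}(|\xi|^2)\,,\qquad\cI(\tilde\theta)^{-1}=\Id+\mathrm{O}(|\xi|)\,,
\]
whence $|\hat\theta-\theta-\xi|\le C|\xi|^2$. By the Schur complement formula, the standardized $\Theta$-component of any increment $\eta$ has Frobenius norm at most $(2/\omega_1)^{1/2}|\eta|\le C\sqrt v\,|\eta|$. Thus $\|Z_N-\bar Z_N\|\le C\sqrt{vN}\,|\xi|^2$. Markov's inequality for $|\xi|^2$ completes the proof.
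\end{proof}

Since $\E\|\bar Z_N\|^2=v(v+1)+\mathrm{O}(v)$, the remainder is negligible as soon as $N\gg v^3$. Theorem~\ref{thm:main} also describes the law of the error, beyond its mean square. Let $G$ be a symmetric matrix whose entries on and above the diagonal are independent centered normal variables, with variance $2$ on the diagonal and $1$ elsewhere. This is the limit law of $Z_N$ for untruncated data.

\begin{corol}
\label{cor:goe}
For fixed $K$, $m$ and $\Sigma$, the matrix $Z_N$ converges in law to $Z=\cJ^{-1/2}G$ as $N\to\infty$. Uniformly in $K$, $m$ and $\Sigma$,
\begin{equation}
\E\|Z-G\|^2\le Cv\,,\qquad\E\|Z\|^2=v(v+1)+\mathrm{O}(v)\,,\qquad\E\|Z\|_\op^2\le Cv\,.
\end{equation}
Along any sequence of models with $v\to\infty$, the empirical spectral distribution of $Z/\sqrt v$ converges in probability to the semicircle law on $[-2,2]$.
\end{corol}

\begin{proof}
The convergence follows from Proposition~\ref{prop:finite} and the central limit theorem, because $G$ has covariance operator $2\,\Id$. By Theorem~\ref{thm:main},
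\[
\E\|Z-G\|^2=2\sum_j\frac{(1-\sqrt{\omega_j})^2}{\omega_j}\le2\sum_j\frac{(1-\omega_j)^2}{\omega_j}\le Cv\,.
\]
The second formula is eq.~(\ref{eq:CR}). The third follows from the first and the classical bound $\E\|G\|_\op^2\le Cv$. By the Hoffman--Wielandt inequality, the quadratic Wasserstein distance between the spectral distributions of $Z/\sqrt v$ and $G/\sqrt v$ is at most $\|Z-G\|/v$. This tends to zero in probability, and Wigner's theorem \cite{agz} gives the last assertion.
\end{proof}

These statements measure errors in the units set by $\fS$. No bound uniform in $K$ can hold in the units set by $\Sigma$, since data confined to a tiny set say little about $\Sigma$. The conversion between the two is explicit: by the delta method, $\hat\Sigma=\hat\Theta^{-1}$ satisfies
\begin{equation}
\sqrt N\,(\hat\Sigma-\Sigma)\ \longrightarrow\ -\Sigma\,\fS^{-1/2}\,Z\,\fS^{-1/2}\,\Sigma\qquad\text{in law.}
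\end{equation}
For a centered ball and $m=0$, let $\lambda_k$ be a simple eigenvalue of $\Sigma$ and $\mu_k$ the corresponding eigenvalue of $\fS$. In the common eigenbasis, the relative error of $\hat\lambda_k$ is asymptotically $-(\lambda_k/\mu_k)Z_{kk}/\sqrt N$. The inflation of variance observed in sect.~5 of ref.~\cite{pt} thus splits into the elementary factor $(\lambda_k/\mu_k)^2$ and the variance of $Z_{kk}$, which is governed by $\cJ^{-1}$.

\section{Conclusions}

We have determined, up to absolute constants, how ill-conditioned the reconstruction of a normal covariance matrix can be under convex truncation. After standardization by the truncated covariance matrix, at most $\mathrm{O}(v)$ of the $v(v+1)/2$ directions are unstable, and their amplification factors add up to $\mathrm{O}(v)$. Products of balls realize every way of dividing this amount. As a result, a convexly truncated sample determines the precision matrix as accurately, to leading order in the standardized Frobenius norm, as an untruncated normal sample with the same covariance matrix as the data.

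Two questions remain open. The constant produced by our proof is very large, and we do not know whether the value $2/(v+4)$ of the uniform ball is the exact minimum of $\omega_1$. We also do not know whether the condition $N\gg v^3$ of sect.~5 can be relaxed to $N\gg v^2$.

\appendix
\section{Integration by parts for the moment map}

We prove Proposition~\ref{prop:rules}. The function $\psi$ tends to infinity at infinity, because it is convex and $\re^{-\psi}$ is integrable. Also, $L\psi=v-x\T\nabla V(x)$ is bounded in absolute value, say by $b$.

For $R\ge1$ choose a smooth non-increasing function $\phi:\RR\to[0,3R]$, with $\phi'=-1$ on $[R,2R]$ and $\phi=0$ on $[3R,\infty)$. Then $\phi(\psi)$ has compact support, so
\[
\E\bigl[\gamma(\psi,\psi)\,\mathbb{I}_{R\le\psi\le2R}\bigr]\le-\E\gamma(\phi(\psi),\psi)=\E[\phi(\psi)\,L\psi]\le3Rb\,.
\]
Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The compactly supported functions $\chi_R=\chi(\psi/R)$ increase to $1$, and
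\[
L\chi_R=R^{-1}\chi'(\psi/R)\,L\psi+R^{-2}\chi''(\psi/R)\,\gamma(\psi,\psi)\,.
\]
Hence $\E|L\chi_R|\to0$ and $\E\gamma(\chi_R,\chi_R)=-\E[\chi_RL\chi_R]\to0$ as $R\to\infty$.

Suppose that $f$ is smooth and bounded, and that $Lf$ is bounded below by an integrable function. Since $\E[\chi_RLf]=\E[fL\chi_R]\to0$, monotone convergence shows that $f\in\cF$. This criterion applies to polynomials in $x$ by eq.~(\ref{eq:Lp}), and to $z\T\Psi z$, for fixed $z$, by eq.~(\ref{eq:Gamma}). By polarization all entries of $\Psi$ belong to $\cF$. It also applies to $f^2$ for $f\in\cF$, because $L(f^2)=2fLf+2\gamma(f,f)$. So $\cF$ is an algebra, and $\gamma(f,f)$ is integrable for $f\in\cF$.

For $f,g\in\cF$ we have
\[
\E[\chi_RfLg]=-\E[\chi_R\,\gamma(f,g)]-\E[f\,\gamma(\chi_R,g)]\,.
\]
The last term tends to zero by the Cauchy--Schwarz inequality, which proves the first rule in eq.~(\ref{eq:ibp}). Since $\Psi$ is bounded and $|\partial f|^2\le\|\Psi\|_\op\,\gamma(f,f)$, the derivatives $\partial_if$ are integrable. Thus $f\re^{-\psi}$ and $\partial_i(f\re^{-\psi})$ are Lebesgue integrable, and the latter has integral zero. This is the second rule. Applied to $x_j$ it gives $\E\Psi=A$, while the first rule with $f=1$ gives $\E\Gamma=\E\Psi$.

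Finally, suppose that $\nabla^2V\succeq I$, and let $f=z\T\Psi z$ with $|z|=1$. By eq.~(\ref{eq:Gamma}), $Lf\ge|\Psi z|^2-f\ge f^2-f$. For every integer $j\ge1$,
\[
\E f^{j+2}-\E f^{j+1}\le\E[f^jLf]=-j\,\E[f^{j-1}\gamma(f,f)]\le0\,.
\]
The moments of the positive continuous function $f$ are therefore bounded, which implies $f\le1$ everywhere. Hence $\Psi\preceq I$.\qed

\end{document}
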